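\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\fr}[1]{\langle #1\rangle}

\begin{document}

\title{Cumulative Conditional Expectation and Kendall's Tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much concordance a copula can have when its cumulative conditional expectation function (CCEF) is equal, or close, to that of independence. If the CCEF is constant, Kendall's tau satisfies $|\tau|\le 1-\pi/4$. This bound is attained, and we find all the copulas that attain it. More generally, we give in closed form the exact region determined by $\tau$ and the largest weighted deviation of the CCEF from $1/2$. The proof rests on an extension of Daniels' inequality. As consequences we obtain the least value of $\tau$ under positive expectation dependence, and the optimal asymptotic bound on the Jonckheere--Terpstra statistic when the Kruskal--Wallis statistic vanishes.
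\end{abstract}

\section{Introduction}

Let $(U,V)$ have copula $C$. Fern\'andez and Gonz\'alez-L\'opez \cite{FG} study $R_C(u)=\E[V\mid U\le u]$, the {\it cumulative conditional expectation function}, as a tool for making decisions. If $R_C\equiv1/2$, no threshold on $U$ changes the mean rank of the selected individuals. Yet, of two individuals, the one with the larger $U$ may still tend to have the larger $V$. How strong can this tendency be?

We show that the probability of concordance is then at most $1-\pi/8$, and we find the optimal bound for every size of the deviation of $R_C$ from $1/2$. Section \ref{sec:results} states the results. Section \ref{sec:cyclic} proves a rearrangement theorem, from which they are deduced in Section \ref{sec:extremal}. Section \ref{sec:ranks} treats finite samples.

\section{Cumulative conditional expectation and concordance}\label{sec:results}

Subscripts $1,2,3$ on random vectors denote independent copies, $\fr{x}$ is the fractional part of $x$, and $\E[Z;A]$ means $\E[Z\one_A]$. Kendall's tau is $\tau(C)=1-4\Prob(V_1<V_2,\ U_1>U_2)$, and $\rho(C)$ is Spearman's rho. For standard facts on copulas see \cite{nelsen}.

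\begin{definition}
For a 2-copula $C$ and $u\in(0,1)$ put
$$D_C(u)=8u\Big(\frac12-R_C(u)\Big)=8\,\E\Big[\frac12-V;\ U\le u\Big],$$
and let $D_C(0)=D_C(1)=0$. The deviation indices of $C$ are $\delta^+(C)=\max_u D_C(u)$ and $\delta^-(C)=\max_u(-D_C(u))$.
\end{definition}

\noindent By Theorem 1 of \cite{FG}, $D_C(u)=8\int_0^1(C(u,v)-uv)\,dv$. Hence $D_C$ is affine in $C$, and the Fr\'echet--Hoeffding bounds give $|D_C(u)|\le4u(1-u)$. Both indices therefore lie in $[0,1]$, and both vanish exactly when $\E[V\mid U]=1/2$ almost surely.

\begin{Remark}
The condition $\delta^-(C)=0$, that is $R_C\le1/2$, is the positive expectation dependence of $V$ on $U$ studied by Wright \cite{wright}; see also \cite{KP}. It is weaker than positive quadrant dependence. It implies $\rho\ge0$, because $\rho(C)=\frac32\int_0^1D_C(u)\,du$.
\end{Remark}

\noindent The closest earlier results pass through $\rho$. Daniels' inequality $|3\tau-2\rho|\le1$ \cite{daniels} gives $\tau\le\frac13+\delta^+$, and $|\tau|\le\frac13$ when $R_C\equiv1/2$. The exact $\tau$--$\rho$ region of Schreyer, Paulin and Trutschnig \cite{SPT} gives nothing better at $\rho=0$. Sharp bounds on the copula regression function itself are proved in \cite{KT}, and its variance is compared with Chatterjee's coefficient in \cite{AR}. We know of no earlier sharp comparison of the CCEF with $\tau$. Ours is expressed through the function
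$$\Psi(\sigma)=\frac12\Big(1+\sigma+\sqrt{1-\sigma^2}-\arccos\sigma\Big),\qquad\sigma\in[0,1].$$
Since $2\Psi'(\sigma)=1+\sqrt{(1-\sigma)/(1+\sigma)}$, this function is increasing and concave. It runs from $\Psi(0)=1-\pi/4\approx0.2146$ to $\Psi(1)=1$. From now on $Y$ is uniform on $[-1,1]$.

\begin{theorem}\label{teo:region}
As $C$ ranges over all 2-copulas, the pair $(\delta^+(C),\tau(C))$ ranges exactly over
$$\big\{(\sigma,t):\ 0\le\sigma\le1,\ \ \sigma-1\le t\le\Psi(\sigma)\big\}.$$
The point $(\sigma,\Psi(\sigma))$ is attained by the copula $C_\sigma$ of $(T_\sigma,Y)$, where
$$T_\sigma=\operatorname{sgn}(Y)\Big(Y^2-\one\big(Y^2>\tfrac{1+\sigma}2\big)\Big).$$
Moreover $\delta^-(C_\sigma)=0$.
\end{theorem}

\noindent For $\sigma=0$ we can describe all the extremal copulas.

\begin{theorem}\label{teo:equality}
Suppose that $R_C\ge1/2$ on $(0,1)$. Then $\tau(C)=1-\pi/4$ if and only if $C$ is the copula of $\big(\fr{Y|Y|+\phi},Y\big)$ for some $\phi\in[0,1)$. All these copulas have $R_C\equiv1/2$.
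\end{theorem}

\begin{corollary}\label{cor:flat}
Every 2-copula satisfies $-\Psi(\delta^-(C))\le\tau(C)\le\Psi(\delta^+(C))$. The values of $\tau$ compatible with $R_C\equiv1/2$ form the interval $[\pi/4-1,\,1-\pi/4]$. The least value of $\tau$ under positive expectation dependence of $V$ on $U$ is $\pi/4-1$.
\end{corollary}
\begin{proof}
Replacing $V$ by $1-V$ changes the signs of $D_C$ and $\tau$, so the inequalities follow from Theorem \ref{teo:region}. Mixtures of $C_0$ and its reflection have a constant CCEF, and $\tau$ is continuous in the mixing weight.
\end{proof}

\begin{example}\label{ex:circle}
Copulas with a constant CCEF.
\begin{enumerate}
\item Take $\phi=0$ in Theorem \ref{teo:equality} and write $\fr{Y|Y|}=\sin^2\theta$, with $\theta\in[0,\pi/2]$. Then $Y$ is $\sin\theta$ or $-\cos\theta$. The copula is supported by the two elliptic arcs
$$u=\frac{1+\sin\theta-\cos\theta}2,\qquad v=\frac{1+\sin\theta}2\ \text{ or }\ v=\frac{1-\cos\theta}2.$$
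\item The constant $1-\pi/4$ cannot be lowered for polynomial copulas. Given $(U,V)\sim C_0$, draw $i$ from the binomial law with parameters $(m-1,U)$, and then $U'$ from the beta law with parameters $(i+1,m-i)$. Obtain $V'$ from $V$ in the same way, independently. Then $(U',V')$ has uniform margins and a polynomial density. Its CCEF is constant, because $\E[V'-\frac12\mid U,V,U']=\frac{m-1}{m+1}(V-\frac12)$. As $m\to\infty$ it converges in probability to $(U,V)$, so its tau tends to $1-\pi/4$.
\end{enumerate}
\end{example}

\section{Cyclic schedules}\label{sec:cyclic}

We shall split a copula along $V=1/2$ and order each half by its accumulated contribution to $D_C$. Each half then becomes an object of the following kind.

\begin{definition}
A schedule is a random vector $(X,S)$ in $[0,1]^2$ such that $X$ is uniform and $\E[2X;\ S\le s]=s$ for all $s\in[0,1]$. We write $\inv(X,S)=\Prob(X_1<X_2,\ S_1>S_2)$. The cyclic schedules are the pairs $(X,S_\phi)$ with $S_\phi=\fr{X^2+\phi}$, $\phi\in[0,1]$.
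\end{definition}

\noindent One may think of $X$ as the size of a job, whose duration is proportional to its size, and of $S$ as the time at which it is done. With $c=\sqrt{1-\phi}$, the cyclic schedule does the jobs of $[c,1]$ in increasing order and then those of $[0,c]$ in increasing order. Hence
\begin{equation}\label{eq:invcyc}
\inv(X,S_\phi)=c(1-c)=\E[S_\phi]-\tfrac13.
\end{equation}
For every schedule, $S$ has no atoms, and its law dominates $\lambda/2$, where $\lambda$ is Lebesgue measure on $[0,1]$. Both facts follow from $0<2X\le2$ almost surely.

For a finite nonnegative measure $\mu$ on $[0,1]$, with total mass $|\mu|$, define
$$F_\mu(X,S)=\inv(X,S)+\int\Prob(S\le s)\,d\mu(s).$$

\begin{theorem}\label{teo:cyclic}
Let $\mu$ be carried by $[0,t]\subset[0,1]$, with $|\mu|\le1$. For every schedule $(X,S)$ there is $\phi\in[0,t]$ such that $F_\mu(X,S)\ge F_\mu(X,S_\phi)$.
\end{theorem}

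\begin{Remark}
For $\mu=\lambda$ the theorem says that $\inv(X,S)\ge\E[S]-1/3$. This is Daniels' inequality for the copula of $(X,S)$; see (\ref{eq:triples}) below. Thus the cyclic shifts, which are extremal in Daniels' inequality, remain extremal for every weight $\mu$.
\end{Remark}

\noindent We prove the theorem by removing the largest jobs, one interval at a time. Lemmas \ref{le:abel} and \ref{le:mono} control the best cyclic schedule during this removal, and Lemma \ref{le:finite} carries out the induction. Let $K$ be the continuous function of period $1$ with $K(s)=\sqrt s-s$ on $[0,1]$.

\begin{lemma}\label{le:abel}
Let $\nu$ be a probability measure on $[0,1]$ such that $\int K(z^2-x^2)\,d\nu(z)\ge\int K(z^2)\,d\nu(z)$ for all $x\in(0,1]$. Then
$$\int_{[c,1]}\Big(\frac1z-1\Big)\,d\nu(z)\le1-c,\qquad\forall c\in(0,1].$$
\end{lemma}
\begin{proof}
Put $k_x(z)=1-2x^{-2}\big(K(z^2-x^2)-K(z^2)\big)$, so that $\int k_x\,d\nu\le1$. Explicitly,
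\begin{align*}
k_x(z)&=\frac{2\big(z-\sqrt{z^2-x^2}\big)}{x^2}-1&&\text{for }z\ge x,\\
k_x(z)&=\frac{2\big(1+z-\sqrt{1+z^2-x^2}\big)}{x^2}-1\ \ge\ \frac{2z-z^2}{x^2}&&\text{for }z\le x,
\end{align*}
where we used $\sqrt{1+y}\le1+y/2$. The function $k_x$ is nondecreasing on $[0,x]$, and $k_x(0)=k_x(1)$.

The case $c=1$ is trivial, so let $c=\sin\alpha$ with $0<\alpha<\pi/2$. We average over $x$ with the weight familiar from Abel's integral equation. Define
$$\Lambda(z)=\int_\alpha^{\pi/2}k_{c/\sin\theta}(z)\,d\theta,\qquad
B=\frac1{c^2}\int_0^\alpha\sin^2\theta\,d\theta=\frac{\alpha-\sin\alpha\cos\alpha}{2\sin^2\alpha}.$$
Then $\int\Lambda\,d\nu\le\pi/2-\alpha$.

Let $z\in[c,1]$ and $\beta=\arcsin(c/z)$, so that $c/\sin\theta\le z$ exactly when $\theta\ge\beta$. The substitution $y=\cos\theta$ gives
$$\frac2{c^2}\int_\beta^{\pi/2}\sin\theta\sqrt{z^2\sin^2\theta-c^2}\,d\theta=\frac\pi2\Big(\frac z{c^2}-\frac1z\Big).$$
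Therefore, with equality when $z=1$,
\begin{align*}
\Lambda(z)&\ge\frac{2z}{c^2}\int_\alpha^{\pi/2}\sin^2\theta\,d\theta-\frac{z^2}{c^2}\int_\alpha^\beta\sin^2\theta\,d\theta-\frac\pi2\Big(\frac z{c^2}-\frac1z\Big)-\Big(\frac\pi2-\beta\Big)\\
&=\frac\pi2\Big(\frac1z-1\Big)-(2z-z^2)B+f(1/z),
\end{align*}
where, for $0<t\le1/c$,
$$f(t)=\int_0^{\arcsin(ct)}\Big(1-\frac{\sin^2\theta}{c^2t^2}\Big)d\theta=\int_0^1\frac{(1-y^2)\,ct}{\sqrt{1-c^2t^2y^2}}\,dy.$$
The second expression shows that $f$ is convex. The first gives $f(1)=\alpha-B$ and $f'(1)=2B$. Bounding $f$ by its tangent at $1$, and using $2z-z^2\le1$, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda(z)\ge\alpha-2B+\Big(\frac\pi2+2B\Big)\Big(\frac1z-1\Big),\qquad z\in[c,1].
\end{equation}
For $z<c$ we have $\Lambda(z)\ge\Lambda(0)=\Lambda(1)=\alpha-2B$. Integrating this bound and (\ref{eq:Lambda}) against $\nu$ yields
$$\int_{[c,1]}\Big(\frac1z-1\Big)\,d\nu(z)\le1-\frac{2\alpha}{\pi/2+2B}.$$
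It remains to check that $2\alpha/c-2B\ge\pi/2$. The left side equals $2\alpha/\sin\alpha-\alpha/\sin^2\alpha+\cot\alpha$. Its value at $\alpha=\pi/2$ is $\pi/2$, and its derivative is $2(1-\sin\alpha)(\alpha\cos\alpha-\sin\alpha)/\sin^3\alpha\le0$.
\end{proof}

We now let the job sizes fill an interval $[0,L]$, so that time runs over $[0,L^2]$. For $\phi\in[0,L^2]$ put $c=\sqrt{L^2-\phi}$ and
$$p_{L,\phi}(s)=\begin{cases}\sqrt{c^2+s}-c,&0\le s\le\phi,\\ L-c+\sqrt{s-\phi},&\phi\le s\le L^2.\end{cases}$$
For $\mu$ on $[0,L^2]$ with $|\mu|\le L$, define
$$G_\mu(L,\phi)=c(L-c)+\int p_{L,\phi}\,d\mu,\qquad G^*_\mu(L)=\min_{0\le\phi\le L^2}G_\mu(L,\phi).$$
Since $p_{1,\phi}(s)=\Prob(S_\phi\le s)$, we have $G_\mu(1,\phi)=F_\mu(X,S_\phi)$. In both cases of the definition of $p_{L,\phi}$,
$$c(L-c)+Lp_{L,\phi}(s)-s=L^2K\big((s-\phi)/L^2\big).$$
Integrating against $\bar\mu=\mu+(L-|\mu|)\varepsilon_0$, where $\varepsilon_s$ is the unit mass at $s$, we get
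\begin{equation}\label{eq:GK}
L\,G_\mu(L,\phi)-\int s\,d\mu(s)=L^2\int K\Big(\frac{s-\phi}{L^2}\Big)\,d\bar\mu(s).
\end{equation}
It follows that $G_\mu(L,0)=G_\mu(L,L^2)$, and that $G_\mu(L,\cdot)$ is concave on each interval whose interior misses the support of $\mu$. Hence
\begin{equation}\label{eq:support}
\text{the minimum $G^*_\mu(L)$ is attained at some $\phi\in\{0\}\cup\operatorname{supp}\mu$.}
\end{equation}

\begin{lemma}\label{le:mono}
Let $L_0>0$, and let $\mu$ have finite support in $[0,L_0^2]$ and mass $|\mu|\le L_0$. Then $G^*_\mu$ is nonincreasing on $[L_0,\infty)$.
\end{lemma}
\begin{proof}
By (\ref{eq:support}), $G^*_\mu$ is the minimum of the finitely many functions $G_\mu(\cdot,\phi)$ with $\phi\in\{0\}\cup\operatorname{supp}\mu$. They are continuous on $[L_0,\infty)$ and continuously differentiable on $(L_0,\infty)$. So it suffices to show that $\partial_LG_\mu(L,\phi)\le0$ when $L>L_0$ and such a $\phi$ is a minimizer at $L$.

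Dividing sizes and masses by $L$, and times by $L^2$, divides $G$ by $L^2$. We may thus assume $L=1>L_0$, so that $c>0$ and $\mu$ is carried by $[0,1)$. Put $z(s)=\sqrt{c^2+s}$ for $s\le\phi$, and $z(s)=\sqrt{s-\phi}$ for $\phi<s<1$. Then $z(s)\ge c$ exactly when $s\le\phi$. Since $\partial_Lc=1/c$ at $L=1$,
$$\partial_L\big(c(L-c)\big)=\frac{(1-c)^2}c,\qquad
\partial_Lp_{L,\phi}(s)=1-\frac1c+\Big(\frac1{z(s)}-1\Big)\one\big(z(s)\ge c\big).$$
The last expression vanishes at $s=0$, so we may integrate it against the probability measure $\bar\mu$ instead of $\mu$. If $\nu$ is the image of $\bar\mu$ under $z$, this gives
$$\partial_LG_\mu(1,\phi)=-(1-c)+\int_{[c,1]}\Big(\frac1z-1\Big)\,d\nu(z).$$
Finally, $z(s)^2\equiv s-\phi$ modulo $1$. By (\ref{eq:GK}), the periodicity of $K$ and the minimality of $\phi$, the measure $\nu$ satisfies the hypothesis of Lemma \ref{le:abel}. So the derivative is at most $0$.
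\end{proof}

\begin{lemma}\label{le:finite}
Let $A_1,\dots,A_k$ partition $(0,L]$, each being a finite, possibly empty, union of intervals $(x,x']$. Put
$$N_j=\int_{A_1\cup\dots\cup A_j}dx,\qquad s_j=\int_{A_1\cup\dots\cup A_j}2x\,dx.$$
Let $I$ be the area of the set of pairs $x<x'$ with $x\in A_i$, $x'\in A_j$ and $i>j$. If $\mu=\sum_{j=1}^{k-1}\mu_j\varepsilon_{s_j}$ with $\mu_j\ge0$ and $|\mu|\le L$, then
\begin{equation}\label{eq:finite}
I+\sum_{j=1}^{k-1}\mu_jN_j\ge G^*_\mu(L).
\end{equation}
\end{lemma}
\begin{proof}
Put $\mu_0=L-|\mu|$ and $s_0=N_0=0$. Let $I_j$ be the value of $I$ for the order $A_{j+1},\dots,A_k,A_1,\dots,A_j$. The pairs $x<x'$ with exactly one member in $A_1\cup\dots\cup A_j$ have area $N_j(L-N_j)$. Those for which this member is $x'$ have area $(s_j-N_j^2)/2$. Hence $I_j=I+LN_j-s_j$. By (\ref{eq:GK}), inequality (\ref{eq:finite}) is then equivalent to
$$\sum_{j=0}^{k-1}\mu_jI_j\ge L^2\min_{\phi\in\mathbb R}\sum_{j=0}^{k-1}\mu_jK\Big(\frac{s_j-\phi}{L^2}\Big).$$
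This form is unchanged when the sets and the weights $\mu_0,\dots,\mu_{k-1}$ are relabeled cyclically, because the points $s_j$ are then translated modulo $L^2$. We may therefore relabel in this way at will.

We prove (\ref{eq:finite}) for all $L$ by induction on $k+r$, where $r$ is the total number of intervals. For $k=1$ both sides are $0$. Let $k\ge2$.

Suppose first that one of $\mu_0,\dots,\mu_{k-1}$ is zero. Relabel so that it is $\mu_j$ with $j\ge1$, and merge $A_j$ with $A_{j+1}$. This does not increase $I$, and it changes neither $\mu$ nor $\sum\mu_iN_i$. The induction hypothesis gives (\ref{eq:finite}).

Suppose now that all the weights are positive. Relabel so that the top interval $(L_1,L]$ belongs to $A_k$. Put $L_0=\max(L_1,|\mu|)\in(0,L)$, and remove $(L_0,L]$ from $A_k$. The removed points belong to no pair counted by $I$, and $N_j,s_j$ are unchanged for $j<k$. The new partition of $(0,L_0]$ either has fewer intervals, or has the weight $L_0-|\mu|$ equal to zero. By the induction hypothesis, or by the case just treated,
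$$I+\sum_{j=1}^{k-1}\mu_jN_j\ge G^*_\mu(L_0).$$
The support of $\mu$ lies in $[0,L_0^2]$ and $|\mu|\le L_0$, so $G^*_\mu(L_0)\ge G^*_\mu(L)$ by Lemma \ref{le:mono}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:cyclic}]
By (\ref{eq:support}) it is enough to show that $F_\mu(X,S)\ge G^*_\mu(1)$. The function $\Prob(S\le s)$ is continuous in $s$, and $p_{1,\phi}(s)$ is jointly continuous in $(\phi,s)$. So both sides are weakly continuous in $\mu$, and we may take $\mu=\sum_{j=1}^{k-1}\mu_j\varepsilon_{s_j}$ with $0=s_0<s_1<\dots<s_k=1$.

Split $(0,1]$ into $n$ equal cells. Divide each cell $\Delta$ into $k$ intervals, of lengths $\Prob(X\in\Delta,\ s_{j-1}<S\le s_j)$, and assign the $j$th interval to $A_j$. For this partition the quantities of Lemma \ref{le:finite} satisfy
$$N_j^{(n)}=\Prob(S\le s_j),\qquad|s_j^{(n)}-s_j|\le\frac2n,\qquad I^{(n)}\le\inv(X,S)+\frac1n.$$
The last bound holds because pairs in a common cell have area at most $1/n$, while pairs in different cells contribute at most $\inv(X,S)$. Apply Lemma \ref{le:finite} to $\sum\mu_j\varepsilon_{s_j^{(n)}}$ and let $n\to\infty$.
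\end{proof}

\section{Extremal copulas}\label{sec:extremal}

For two independent schedules $(X,S)$, $(X',S')$ and $\sigma\in[0,1]$, define
$$\mathcal E_\sigma(S,S')=\inv(X,S)+\inv(X',S')+\Prob(S+S'<1-\sigma).$$

\begin{lemma}\label{le:two}
We have $\mathcal E_\sigma(S,S')\ge1-\Psi(\sigma)$. Equality holds for the cyclic schedules $S_\phi,S'_{\phi'}$ with $\phi=\phi'=(1-\sigma)/2$. When $\sigma=0$, two cyclic schedules give equality if and only if $\phi+\phi'$ is an integer.
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $1-\sigma-S'$, restricted to $[0,1-\sigma]$. Then
\begin{equation}\label{eq:EF}
\mathcal E_\sigma(S,S')=F_\mu(X,S)+\inv(X',S').
\end{equation}
Apply Theorem \ref{teo:cyclic} to $S$, and then in the same way to $S'$. This reduces the inequality to the study of $H_\sigma(\phi,\phi')=\mathcal E_\sigma(S_\phi,S'_{\phi'})$ for $\phi,\phi'\in[0,1-\sigma]$.

For $0\le x<3$ we have $\one(x<1)=1-x+\fr{x}+\one(x\ge2)$. Taking $x=S_\phi+S'_{\phi'}+\sigma$ and using (\ref{eq:invcyc}), we get
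\begin{equation}\label{eq:H}
H_\sigma(\phi,\phi')=\tfrac13-\sigma+g(1-\sigma-\phi-\phi')+Q_\sigma(\phi,\phi'),
\end{equation}
where $g(e)=\E\big[\fr{X^2+X'^2-e}\big]$ and
$$Q_\sigma(\phi,\phi')=\Prob(S_\phi+S'_{\phi'}\ge2-\sigma)=\iint_{\substack{s,s'\ge0\\ s+s'\le\sigma}}\frac{ds\,ds'}{4\sqrt{(1-\phi-s)(1-\phi'-s')}}.$$

For $0<e<1$, the density of $X^2+X'^2$ equals $\pi/4$ at $e$ and $\pi/4-\arctan\sqrt e$ at $1+e$. Thus $g(0)=\pi/4-1/3$ and $g'(e)=\pi/2-1-\arctan\sqrt e$. So $g$ is strictly concave on $[0,1]$. As it has period $1$, it attains its minimum exactly at the integers. Since $Q_0=0$, this settles the case $\sigma=0$.

In general, the integral shows that $Q_\sigma$ is symmetric, convex, and nondecreasing in each variable. Replacing $\phi$ and $\phi'$ by their mean therefore does not increase $H_\sigma$. Write $\phi=\phi'=(1-\sigma-e)/2$, with $|e|\le1-\sigma$. If $e<0$, each of the last two terms of (\ref{eq:H}) is at least its value at $e=0$. So we may assume $0\le e\le1-\sigma$.

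In this case $Q_\sigma(\phi,\phi)$ is the area of the part of the square $[0,\sqrt{1-\phi}\,]^2$ where $x^2+x'^2\ge1+e$. Subtracting two triangles and a circular sector from the square, we find
$$Q_\sigma(\phi,\phi)=(1+e)\,q\Big(\frac\sigma{1+e}\Big),\qquad q(x)=\frac{1+x-\sqrt{1-x^2}-\arcsin x}2=1-\frac\pi4+x-\Psi(x).$$
At $e=0$ this gives $H_\sigma=1-\Psi(\sigma)$, as claimed. For $e\ge0$ the excess is
$$h(\sigma,e):=H_\sigma(\phi,\phi)-1+\Psi(\sigma)=g(e)-g(0)+(1+e)\,q\Big(\frac\sigma{1+e}\Big)-q(\sigma).$$
As $q$ is convex, $\partial_\sigma h=q'(\sigma/(1+e))-q'(\sigma)\le0$. Hence $h(\sigma,e)\ge h(1-e,e)$. At $\sigma=1-e$ we have $\phi=0$, and $H_{1-e}(0,0)=\Prob(X^2+X'^2<e)=\pi e/4$. Therefore $h(1-e,e)=\pi e/4-1+\Psi(1-e)$. This is nonnegative, because it is concave in $e$ and vanishes at $e=0$ and $e=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:region}]
{\it Upper bound.} Let $\sigma=\delta^+(C)$, and put
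$$a(u)=8\,\E\big[(V-\tfrac12)_+;\ U\le u\big],\qquad b(u)=8\,\E\big[(\tfrac12-V)_+;\ U\le u\big].$$
These are continuous distribution functions on $[0,1]$, and $b-a=D_C\le\sigma$. Let $(X,S)$ have the law of $(2V-1,a(U))$ given $V>1/2$. Independently, let $(X',S')$ have the law of $(1-2V,1-b(U))$ given $V<1/2$. Under the probability $8(V-\frac12)_+\,d\Prob$, the variable $a(U)$ is uniform. So $(X,S)$ is a schedule, and likewise $(X',S')$.

Split the event $\{V_1<V_2,\ U_1>U_2\}$ according to the positions of $V_1$ and $V_2$ relative to $1/2$. Since $a,b$ are nondecreasing and $S,S'$ have no atoms,
\begin{equation}\label{eq:split}
1-\tau(C)=\inv(X,S)+\inv(X',S')+\Prob\big(U_1>U_2\mid V_1<\tfrac12<V_2\big).
\end{equation}
Under the last conditioning we may take $S=a(U_2)$ and $S'=1-b(U_1)$. If $S+S'<1-\sigma$, then $a(U_2)<b(U_1)-\sigma\le a(U_1)$, and so $U_2<U_1$. By Lemma \ref{le:two},
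\begin{equation}\label{eq:chain}
1-\tau(C)\ge\mathcal E_\sigma(S,S')\ge1-\Psi(\sigma).
\end{equation}

{\it Attainment.} Let $\phi=(1-\sigma)/2$ and $T=T_\sigma+(1+\sigma)/2$. Almost surely, $T=\fr{Y^2+\phi}+\sigma$ when $Y>0$, and $T=1-\fr{Y^2+\phi}$ when $Y<0$. Splitting the discordant pairs of $(T,Y)$ as in (\ref{eq:split}) gives $1-\tau(C_\sigma)=\mathcal E_\sigma(S_\phi,S'_\phi)=1-\Psi(\sigma)$. Moreover, for $t\in[0,1+\sigma]$,
$$D_{C_\sigma}\big(\Prob(T\le t)\big)=-4\,\E[Y;\ T\le t]=\min(t,1)-(t-\sigma)_+\in[0,\sigma].$$
The value $\sigma$ is taken at $t=(1+\sigma)/2$, which is the median of $T$ because $T_\sigma$ is symmetric. Thus $\delta^-(C_\sigma)=0$ and $\delta^+(C_\sigma)=D_{C_\sigma}(1/2)=\sigma$.

{\it Lower bound.} Choose $u$ with $D_C(u)=\sigma=\delta^+(C)$, so that $4u(1-u)\ge\sigma$. We have
$$\frac u2-\frac\sigma8=\E[V;\ U\le u]=\Prob(U_1\le u,\ V_2<V_1)=\frac{u^2}2+\Prob(U_1\le u<U_2,\ V_2<V_1).$$
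Hence $\Prob(U_1\le u<U_2,\ V_1<V_2)=u(1-u)/2+\sigma/8\ge\sigma/4$. It follows that $\tau(C)=4\Prob(U_1<U_2,\ V_1<V_2)-1\ge\sigma-1$.

{\it Intermediate values.} Take $w\in[0,1/2]$ with $4w(1-w)=\sigma$. Let $C'$ be the ordinal sum of two countermonotone copulas on $[0,w]$ and $[w,1]$. Then $\tau(C')=\sigma-1$. The function $D_{C'}$ is convex on both intervals, so its maximum is $D_{C'}(w)=\sigma$. Let $C''$ be the ordinal sum of three independence copulas on $[0,w]$, $[w,1-w]$ and $[1-w,1]$. Then $D_{C''}$ attains its maximum $\sigma$ on all of $[w,1-w]$. Since $D_C$ is affine in $C$, all mixtures of $C'$ with $C''$, and of $C''$ with $C_\sigma$, have $\delta^+=\sigma$. Along these two segments $\tau$ passes continuously from $\sigma-1$ to $\Psi(\sigma)$.
\end{proof}

For the case of equality we use the expression of the defect in Daniels' inequality as a count of triples; compare \cite[Lemma 3.2]{SPT}. For a schedule put $J=\inv(X,S)-\E[S]+1/3$. Then
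\begin{equation}\label{eq:triples}
J=\Prob\big(X_1<X_2<X_3,\ (S_1,S_2,S_3)\text{ has an odd number of inversions}\big).
\end{equation}
Indeed, the indicator of an odd number of inversions is $\one(S_1>S_2)+\one(S_2>S_3)-\one(S_1>S_3)$. Integrating out the unused point in each term shows that the right side of (\ref{eq:triples}) is
$$\inv(X,S)-2\,\E[X_2-X_1;\ X_1<X_2,\ S_1>S_2].$$
The subtracted term equals $\E[2X_2;\ S_2<S_1]-\E[2X_2;\ X_2<X_1]=\E[S]-1/3$.

\medskip
\begin{proof}[Proof of Theorem \ref{teo:equality}]
Suppose that $\delta^+(C)=0$ and $\tau(C)=1-\pi/4$, and keep the notation of the upper bound above. Both inequalities in (\ref{eq:chain}) are now equalities.

The law of $1-S'$ dominates $\lambda/2$, so it equals $(\lambda+\nu)/2$ for a probability measure $\nu$. By Theorem \ref{teo:cyclic} there is $\psi$ with $F_\nu(X,S)\ge F_\nu(X,S_\psi)$. Also $F_\lambda(X,S)=J+2/3$ and $F_\lambda(X,S_\psi)=2/3$. By (\ref{eq:EF}) and Lemma \ref{le:two},
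$$\frac\pi4=\mathcal E_0(S,S')\ge\frac J2+\mathcal E_0(S_\psi,S')\ge\frac J2+\frac\pi4.$$
By (\ref{eq:triples}), then, $J=0$, and the triples $(X_1,X_2,X_3)$ and $(S_1,S_2,S_3)$ almost surely have the same cyclic orientation. Fubini's theorem gives a point $(x_0,s_0)$ such that, almost surely,
$$\one\big(\fr{X_2-x_0}<\fr{X_1-x_0}\big)=\one\big(\fr{S_2-s_0}<\fr{S_1-s_0}\big).$$
Multiply by $2X_2$ and integrate over $(X_2,S_2)$. The result is $\fr{X_1^2-x_0^2}=\fr{S_1-s_0}$, so $S=S_\phi$ for some $\phi\in[0,1)$. Likewise $S'=S'_{\phi'}$, and $\phi+\phi'$ is an integer by Lemma \ref{le:two}.

We know that $a\ge b$. Suppose that $a(u)>b(u)$ for some $u$. The event $b(u)<1-S'<S<a(u)$ has positive probability, since both laws dominate $\lambda/2$. On this event $U_2<u<U_1$ and $S+S'>1$, which makes the first inequality in (\ref{eq:chain}) strict. Hence $a=b$, that is, $R_C\equiv1/2$.

Put $Y=2V-1$. Almost surely, $a(U)=\fr{Y^2+\phi}$ when $Y>0$, and $a(U)=1-\fr{Y^2-\phi}$ when $Y<0$. Thus $a(U)=\fr{Y|Y|+\phi}$. As $a$ is nondecreasing and $a(U)$ has no atoms, $C$ is the copula of $(a(U),Y)$.

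Conversely, let $T=\fr{Y|Y|+\phi}$. Then $\E[Y;\ T\le t]=t/4-t/4=0$ for $t\in[0,1]$, so the CCEF is constant. Splitting the discordant pairs gives $1-\tau=\mathcal E_0(S_\phi,S'_{1-\phi})=\pi/4$.
\end{proof}

\section{Rank statistics}\label{sec:ranks}

Take $n$ distinct observations, divided into $k$ ordered groups with sizes $n_j$ and mean pooled ranks $\bar r_j$. Among the pairs from different groups, let $\mathcal S$ be the number in which the later group has the larger observation, minus the number in which it has the smaller one. Then $\mathcal S/2$ is the centered Jonckheere--Terpstra statistic \cite{jonckheere}. The sample version of $\delta^+$ is
$$\hat\delta=\frac8{n^2}\max_{1\le i\le k}\sum_{j=1}^in_j\Big(\frac{n+1}2-\bar r_j\Big).$$
The Kruskal--Wallis statistic \cite{KW} vanishes when all the $\bar r_j$ are equal. Nontransitive dice show that the pairwise comparisons between groups need not be balanced in that case; see \cite{BKBP}. The next result gives the largest possible extent of the resulting trend.

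\begin{corollary}
For every such sample, $2\mathcal S/n^2\le\Psi(\hat\delta)$. If all the groups have the same mean rank, then
$$|\mathcal S|\le\Big(1-\frac\pi4\Big)\frac{n^2}2,$$
and no constant smaller than $1-\pi/4$ is valid for all $n$ and $k$.
\end{corollary}
\begin{proof}
Divide $[0,1]$ into consecutive intervals of lengths $n_j/n$. Pick an observation at random, say of group $j$ and rank $r$. Let $U$ be uniform on the $j$th interval and, independently, let $V$ be uniform on $((r-1)/n,r/n]$. The distribution function $C$ of $(U,V)$ is a copula. Pairs from the same group contribute nothing to $\tau$, so $\tau(C)=2\mathcal S/n^2$. The function $D_C$ is linear on each of the $k$ intervals, so $\delta^+(C)=\hat\delta$, and $D_C\equiv0$ when the mean ranks are equal. Both inequalities now follow from Corollary \ref{cor:flat}.

For optimality, choose $0=\theta_0<\dots<\theta_k=\pi/2$ with rational sines and cosines. Such angles are dense in $[0,\pi/2]$. Let $N$ be a common denominator, put $n=2N$, and identify the ranks with the $n$ cells of length $1/N$ in $[-1,1]$. Let group $j$ consist of the cells contained in
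$$[-\cos\theta_{j-1},-\cos\theta_j]\cup[\sin\theta_{j-1},\sin\theta_j].$$
The integral of $y$ over this set is zero, so every group has mean rank $(n+1)/2$. Pairs from different groups are ordered as in the first copula of Example \ref{ex:circle}. Hence $2\mathcal S/n^2$ differs from $1-\pi/4$ by at most $\sum_j(n_j/n)^2$, which tends to zero with the mesh of the angles.
\end{proof}

\begin{Remark}
Given a bivariate sample without ties, take groups of size one, ordered by the first coordinate. The sample Kendall's tau then satisfies $\tau_n\le\frac n{n-1}\Psi(\hat\delta)$, whatever the law of the sample.
\end{Remark}

\end{document}
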